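# Halving the Dimension of Exponential Policy Models for Embodied Agents with Many Controller States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite sensorimotor loop with $n$ controller states and $q$ actuator states, whose world dynamics has dimension at most $d\ge 2$. Ay constructed an exponential policy model with $2dn$ parameters that is an embodied universal approximator for all such dynamics at once. I show that an exponential model needs only $(d-1)n$ parameters plus a large constant depending on $q$ and $d$. The leading term is optimal, and it equals the cost of a model tailored to one known body. A second construction uses $(2d-3)n+1$ parameters, which is the exact minimum for exponential models when $d\ge3$ and $q\ge(2d-1)n$. If a fixed error $\delta$ per time step is tolerated, then $(d-1)n+O_{d,\delta}(\log q)$ parameters suffice.

**Keywords:** embodied universal approximation, cheap design, exponential families, convex polytopes, parameter sharing

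## 1 Introduction

A brain acts on the world through a body, and many different motor policies have the same effect once they have passed through it. The principle of cheap design [12] asks for controllers that take advantage of this redundancy. Bodies and environments change, however, so it is natural to ask how much larger a controller must be if it is designed without knowing them.

Ay [1] made this question precise in terms of the dimension $d$ of the world dynamics. For $n$ controller states and one given dynamics, he showed that an exponential policy model with $(d-1)n$ parameters generates every possible behaviour [1, Proposition 2]. Building on [7], he then gave a single exponential model with $2dn$ parameters that does so for all dynamics of dimension at most $d$ [1, Proposition 3 and Corollary 4]. Comparing the two suggests that independence from the body costs a factor of two.

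The second model works because its closure contains all policies that use at most $d$ actions in each controller state. Related work by Montúfar, Ghazi-Zahedi and Ay also proceeds through sparse policies [8, 9]. In [9], the $k$-dimensional faces of the policy polytope are captured by an exponential model with $2(n+k)$ parameters and by a mixture model with $2(k+1)$ parameters. The Minkowski sums of Matschke, Pfeifle and Pilaud [6, Theorem 2.6], read as exponential policy models, achieve the same with $2k+n+1$ parameters. Here one needs $k=(d-1)n$. The resulting number $(2d-1)n+1$ is the best bound for exponential models that I can extract from earlier work. All of these bounds retain the factor of two.

In this article I show that the factor disappears when there are many controller states, and I determine the exact minimum when there are many actions and $d\ge3$. With $q$ actions, the results for exponential models compare as follows.

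| Model | Dynamics covered | Parameters |
|---|---|---|
| [1, Proposition 2] | one, known in advance | $(d-1)n$ |
| [1, Corollary 4] | all of dimension $\le d$ | $2dn$ |
| derived from [6] | all of dimension $\le d$ | $(2d-1)n+1$ |
| Proposition 6 | all of dimension $\le d$ | $(2d-3)n+1$ |
| Corollary 9 | all of dimension $\le d$ | $(d-1)n+O_{q,d}(1)$ |

The last line is the main result. It cannot be reached through sparse policies, since for $q\ge 2d+1$ that route requires $(2d-1)n+1$ parameters (Proposition 7). Instead, the controller states share their parameters through a convolution.

Section 2 recalls the sensorimotor loop and states the main theorem. Section 3 translates embodied universal approximation into a condition on the faces of polytopes. Section 4 uses this condition to construct models and to derive lower bounds. The proofs are collected in the Appendix.

## 2 The Sensorimotor Loop and Its Policy Models

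### 2.1 Mechanisms and Behaviours

The setting is that of [1, Section 4]. The sets $\mathscr W,\mathscr S,\mathscr C,\mathscr A$ of world, sensor, controller and actuator states are finite, and actuator states are also called actions. There are four Markov kernels: the world dynamics $\alpha(w,a;w')$, the sensor $\beta(w;s)$, the controller dynamics $\varphi(c,s;c')$, and the policy $\pi(c;a)$. Put

$$\mathbb P^\pi(w,c;w')=\sum_a\pi(c;a)\,\alpha(w,a;w').$$

The world and the controller form a Markov chain with transition probabilities

$$\mathbb P(w,c;w',c')=\mathbb P^\pi(w,c;w')\sum_s\beta(w';s)\,\varphi(c,s;c').\tag{1}$$

The *behaviour* of $(\pi,\varphi)$ is the kernel that assigns to each initial state $(w^0,c^0)$ the law of $w^1,w^2,\dots$.

Let $V_\alpha\subseteq\mathbb R^{\mathscr A}$ be the span of the functions $\alpha_{w,w'}=\alpha(w,\cdot\,;w')$. It contains the constants. Its dimension $d_\alpha$ is the *dimension of the dynamics*, and we set

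$$\Sigma_d=\{(\alpha,\beta):d_\alpha\le d\}.$$

As in [1], $d$ is always the dimension of some dynamics on the given state sets. We exclude the case $d=1$, in which actions have no effect. Throughout,

$$\mathscr C=\{1,\dots,n\},\qquad q=|\mathscr A|,\qquad r=d-1 .$$

Since $\sum_{w'}\alpha_{w,w'}=1$ for each $w$, our convention gives

$$1\le r\le\min\{q-1,\ |\mathscr W|(|\mathscr W|-1)\}.\tag{2}$$

**Definition 1** ([1]). A set $\mathcal M$ of policies is an *embodied universal approximator for $\Sigma_d$* if, for every $(\alpha,\beta)\in\Sigma_d$, the behaviour of every pair $(\pi,\varphi)$ is also the behaviour of a pair $(\pi',\varphi')$ with $\pi'$ in the closure $\overline{\mathcal M}$.

### 2.2 Exponential Policy Models

We write elements of $\mathbb R^{\mathscr C\times\mathscr A}$ as $u=(u_1,\dots,u_n)$, with rows $u_c\in\mathbb R^{\mathscr A}$. A linear subspace $U$ and an offset $h$ in this space define the *exponential policy model*

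$$\mathcal M(h,U)=\{\pi_u:u\in U\},\qquad \pi_u(c;a)=\frac{\exp(h_c(a)+u_c(a))}{\sum_{a'}\exp(h_c(a')+u_c(a'))}.$$

It has $\dim U$ parameters. The models of [1, Propositions 2, 3 and 5] belong to this class. Some restriction of the class is needed for a parameter count to be meaningful, because a single curve can be dense in the set of all policies. Our constructions have $h=0$, and our lower bounds allow any $h$.

Let $D$ be the least number of parameters of an exponential policy model that is an embodied universal approximator for $\Sigma_d$. In this notation, [1, Corollary 4] says that $D\le 2dn$.

**Theorem 2.** *Let $r=d-1$ satisfy (2).*

*(i) For every $n$,*

$$rn\ \le\ D\ \le\ \min\left\{\,rn+r\,q^{r(r+1)q},\ \ (2r-1)n+1\,\right\}.$$

*In particular, $D=(d-1)n+O(1)$ as $n\to\infty$ with $q$ and $d$ fixed.*

*(ii) If $d\ge3$ and $q\ge(2d-1)n$, then $D=(2d-3)n+1$.*

The theorem follows from Propositions 6 and 7 and Corollary 9.

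## 3 Embodiment Constraints as Polytopes

A *configuration* is a map $L:\mathscr A\to\mathbb R^r$. We think of $L(a)$ as the effect of the action $a$. For $v\in\mathbb R^{\mathscr A}$ put $Lv=\sum_a v(a)L(a)$, and let $Q_L$ be the convex hull of $L(\mathscr A)$. A policy then determines the point

$$L\pi=\big(L\pi(1;\cdot),\dots,L\pi(n;\cdot)\big)\in Q_L^n .$$

We say that $\mathcal M$ *covers* $L$ if $L(\overline{\mathcal M})=Q_L^n$. A configuration is *generic* if the images of any $r+1$ distinct actions are affinely independent.

**Lemma 3.** *A set of policies is an embodied universal approximator for $\Sigma_d$ if and only if it covers every configuration. If it covers every generic configuration, then it covers every configuration.*

For generic $L$, the polytope $Q_L$ has dimension $r$. A supporting hyperplane contains the images of at most $r$ actions, and these are the vertices of a simplex. We define the *type* of $L$ as

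$$\mathcal K_L=\big\{L^{-1}(F): F\text{ is a face of }Q_L,\ F\ne Q_L\big\},$$

where the empty face is included. This family is closed under taking subsets, and its members have at most $r$ elements.

Call $v\in\mathbb R^{\mathscr A}$ *balanced* if its entries sum to zero, and write $\operatorname{pos}(v)=\{a:v(a)>0\}$.

**Definition 4.** Let $L$ be generic. An *$L$-obstruction* for $U$ is a non-zero $v\in U^\perp$ such that every row $v_c$ is balanced and satisfies $\operatorname{pos}(v_c)\in\mathcal K_L$.

**Proposition 5.** *The model $\mathcal M(h,U)$ covers a generic configuration $L$ if and only if $U$ has no $L$-obstruction.*

Necessity comes from the known description of supports in the closure of an exponential family, see [13]. Sufficiency is proved by a degree argument. Sign conditions and degree theory have been used in a similar way to generalise Birch's theorem [10, 11], where the aim is bijectivity between spaces of equal dimension. Here only surjectivity is needed, and $\dim U$ is arbitrary.

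Proposition 5 allows two savings. First, only sets of at most $d-1$ actions have to be considered, rather than $d$. Second, the sets that occur in different controller states must be faces of one and the same polytope, because the agent has only one body at a time.

## 4 Cheap Approximation by Parameter Sharing

### 4.1 Sharing a Single Parameter

The first saving lowers the degree of the polynomials in [1, Proposition 3] by two. In addition, all controller states can use the same leading coefficient. The idea of sharing high powers between factors appears in [6].

**Proposition 6.** *For any injective $f:\mathscr A\to\mathbb R$, the exponential model given by*

$$u_c(a)=\sum_{k=1}^{2r-1}\theta_k(c)\,f(a)^k+\theta_0\,f(a)^{2r}\tag{3}$$

*is an embodied universal approximator for $\Sigma_d$. It has at most $(2r-1)n+1$ parameters.*

**Proposition 7.** *Let $\mathcal M=\mathcal M(h,U)$.*

*(a) If $\mathcal M$ is an embodied universal approximator for $\Sigma_d$, then $\dim U\ge rn$.*

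*(b) If, in addition, $r\ge2$ and $q\ge(2r+1)n$, then $\dim U\ge(2r-1)n+1$.*

*(c) If $\ell\ge1$, $q\ge2\ell+1$, and $\overline{\mathcal M}$ contains all policies with at most $\ell$ actions per controller state, then $\dim U\ge(2\ell-1)n+1$.*

Part (c) is a van Kampen–Flores obstruction of the kind developed for Minkowski sums by Sanyal [14] and extended in [6]. For (b), the obstruction must moreover be realised inside a single body. This is possible when each controller state can be assigned its own set of actions.

### 4.2 Sharing Parameters by Convolution

We now use the second saving. Given configurations $L_0,\dots,L_{T-1}$ and a number $\varepsilon>0$, define the *convolutional model* by

$$u_c(a)=\sum_{j=0}^{T-1}\varepsilon^{j^2}\big\langle\theta_{c+j},L_j(a)\big\rangle,\qquad \theta_1,\dots,\theta_{n+T-1}\in\mathbb R^r.\tag{4}$$

The $L_j$ and $\varepsilon$ are fixed, so this is an exponential model with at most $r(n+T-1)$ parameters. Each additional configuration costs only $r$ parameters, however large $n$ is.

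To see why the model can serve several bodies, fix $k$ and substitute $\theta_i=\varepsilon^{-2ki}\xi_i$. Then

$$u_c(a)=\varepsilon^{-2kc-k^2}\sum_j\varepsilon^{(j-k)^2}\big\langle\xi_{c+j},L_j(a)\big\rangle .$$

For small $\varepsilon$, the term $j=k$ carries the largest weight in every controller state. The growth rate of the parameter sequence thus selects a configuration. The weights are a Newton polygon device familiar from patchworking [15], and the use of almost coinciding shifts resembles interference alignment [2].

**Proposition 8.** *For any configurations $L_0,\dots,L_{T-1}$ there is an $\varepsilon_0>0$, independent of $n$, with the following property. For $0<\varepsilon<\varepsilon_0$, the model (4) covers every generic configuration that has the same type as some generic $L_k$.*

Although there is a continuum of bodies, the number $T(q,r)$ of types on $q$ actions is finite. The type of $L$ is determined by its order type, that is, by the orientations of all $(r+1)$-tuples of its points. Goodman and Pollack [4] proved that $q$ labelled points in general position in $\mathbb R^r$ have at most $q^{r(r+1)q}$ order types. Hence

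$$T(q,r)\le q^{r(r+1)q}.$$

Choosing one representative of each type and applying Lemma 3, we obtain the main construction.

**Corollary 9.** *There is a convolutional model with at most $r\,(n+T(q,r)-1)$ parameters that is an embodied universal approximator for $\Sigma_d$.*

### 4.3 Large Sets of Actions

The additive constant in Corollary 9 grows very quickly with $q$. The growth becomes logarithmic if each body needs only a bounded number of actions, even when these are not known in advance.

**Proposition 10.** *Let $r+1\le m\le q$ and $H=\lceil m e^m\ln q\rceil$. There is an exponential model $\mathcal M$ with at most*

$$r\big(n+H\,T(m,r)-1\big)+2m$$

*parameters such that $L(\overline{\mathcal M})\supseteq(\operatorname{conv}L(B))^n$ for every configuration $L$ and every set $B$ of $m$ actions.*

In particular, this model covers every $L$ for which $Q_L$ has at most $m$ vertices. Every body is close to one of this kind. To make this precise, call $\mathcal M$ a *$\delta$-approximator for $\Sigma_d$* if, for every $\alpha$ with $d_\alpha\le d$ and every policy $\pi$, some $\pi'\in\overline{\mathcal M}$ satisfies

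$$\max_{w,c}\ \frac12\sum_{w'}\big|\mathbb P^\pi(w,c;w')-\mathbb P^{\pi'}(w,c;w')\big|\le\delta .\tag{5}$$

By (1) and a stepwise coupling, the behaviours of $(\pi,\varphi)$ and $(\pi',\varphi)$ over $t$ steps then differ by at most $t\delta$ in total variation. Let $D_\delta$ be the least number of parameters of an exponential $\delta$-approximator for $\Sigma_d$.

**Theorem 11.** *For $0<\delta\le1$ there is a constant $\kappa(d,\delta)$, independent of the state sets, such that*

$$D_\delta\le(d-1)n+\kappa(d,\delta)\ln q .$$

*If $|\mathscr W|\ge d$ and $\delta<1/(3(d-1))$, then $D_\delta\ge(d-1)n$.*

For fixed $d$ and $\delta$, the factor of two therefore disappears as soon as $n$ is large compared with $\ln q$. With binary actuators, the additive term is linear in their number.

### 4.4 Interaction Architectures

Let $\mathscr A=\{-1,+1\}^N$. In the *$k$-interaction model*, each row $u_c$ is an arbitrary polynomial of degree at most $k$ in $a_1,\dots,a_N$. Using a theorem of Kahle [5], Ay showed that $k=\lceil\log_2(d+1)\rceil$ suffices [1, Proposition 5]. Combined with Proposition 5 above, the same theorem gives the exact order.

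**Proposition 12.** *The $k$-interaction model is an embodied universal approximator for $\Sigma_d$ if and only if $k\ge\lceil\log_2 d\rceil$.*

## 5 Conclusions

Within exponential policy models, the cost of not knowing the body depends on the relative sizes of the controller and the action set. For $d\ge3$ and $q\ge(2d-1)n$, exactly $(2d-3)n+1$ parameters are needed. For a fixed action set, the cost per controller state tends to $d-1$, the value for a known body, and the total surcharge stays bounded.

The exact value of $D$ between these two regimes remains open, and for $d=2$ the theorem gives only $n\le D\le n+1$. I also do not know whether the additive constant in Theorem 2 can be made polynomial in $q$. Finally, these results count parameters, as in [1]. The convolutional model uses numbers of very different magnitudes, and no claim is made about its numerical precision or the speed of learning in it.

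## 6 Appendix

We use two elementary facts.

**(F1)** Let $v\in\mathbb R^{\mathscr A}$ be balanced and non-zero, and let $g\in\mathbb R^{\mathscr A}$ attain its maximum exactly on $\operatorname{pos}(v)$. Since $v$ has a negative entry,

$$\langle v,g\rangle=\sum_{a\notin\operatorname{pos}(v)}v(a)\,\big(g(a)-\max g\big)>0 .$$

**(F2)** Let $v\in U^\perp$ be non-zero with balanced rows. Then

$$\sum_{c,a}v_c(a)\ln\pi_u(c;a)=\langle v,h\rangle\qquad\text{for all }u\in U.\tag{6}$$

Consequently, the closure of $\mathcal M(h,U)$ contains no policy $\pi$ with $\operatorname{supp}\pi(c;\cdot)=\operatorname{pos}(v_c)$ for all $c$ with $v_c\ne0$. Indeed, along a sequence converging to such a policy, the terms of (6) with $v_c(a)>0$ would stay bounded, while those with $v_c(a)<0$ would tend to $+\infty$.

*Proof.* **(Lemma 3)** Say that $\alpha$ and $L$ correspond if $V_\alpha$ is spanned by $1$ and the coordinate functions $L^1,\dots,L^r$. Every $\alpha$ with $d_\alpha\le d$ corresponds to some $L$.

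Conversely, let $L$ be given and fix $w_*\in\mathscr W$. By (2), there are $r$ distinct pairs $(w_k,w'_k)$ with $w'_k\ne w_*$. Put $\alpha_{w_k,w'_k}=1/|\mathscr W|+\tau L^k$, put $\alpha_{w,w'}=1/|\mathscr W|$ for all other pairs with $w'\ne w_*$, and define $\alpha_{w,w_*}$ by normalisation. For small $\tau>0$, this is a Markov kernel that corresponds to $L$.

If $\alpha$ and $L$ correspond, then $\mathbb P^\pi=\mathbb P^{\pi'}$ is equivalent to $L\pi=L\pi'$. By (1), this equality implies that $(\pi,\varphi)$ and $(\pi',\varphi)$ have the same behaviour. In the other direction, the behaviour of $(\pi,\varphi)$ determines $\mathbb P^\pi$, which is the law of $w^1$ given $(w^0,c^0)$. This proves the first assertion.

For the second, let $L$ and $\pi$ be arbitrary. Choose generic configurations $L_i\to L$ and policies $\pi_i\in\overline{\mathcal M}$ with $L_i\pi_i=L_i\pi$. By compactness, the $\pi_i$ have an accumulation point $\pi'\in\overline{\mathcal M}$, and it satisfies $L\pi'=L\pi$. $\square$

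*Proof.* **(Proposition 5)** Let $v$ be an $L$-obstruction. Choose $\pi$ such that $\pi(c;\cdot)$ is uniform on $\operatorname{pos}(v_c)$ whenever $v_c\ne0$. Each such set is the full preimage of a face of $Q_L$, and its images are affinely independent. Therefore every $\pi'$ with $L\pi'=L\pi$ agrees with $\pi$ in these rows. By (F2), no such $\pi'$ lies in the closure of the model, so $L$ is not covered.

Now assume that there is no $L$-obstruction.

*Step 1. For any non-empty $S_1,\dots,S_n\in\mathcal K_L$, some $u\in U$ satisfies $\operatorname{argmax}u_c=S_c$ for all $c$.*

Let $\widetilde U$ be the sum of $U$ and the space of arrays with constant rows. Let $Z$ be the polyhedron of all $z$ with $z_c(a)=0$ for $a\in S_c$ and $z_c(a)\le-1$ for $a\notin S_c$. It suffices to show that $Z$ meets $\widetilde U$.

If it does not, the closed polyhedron $Z+\widetilde U$ misses the origin, so some linear functional $\langle v,\cdot\rangle$ is strictly positive on it. Then $v\neq0$ and $v\perp\widetilde U$, which means that $v\in U^\perp$ has balanced rows. Letting $z_c(a)\to-\infty$ shows that $v_c(a)\le0$ for $a\notin S_c$. Thus $\operatorname{pos}(v_c)\subseteq S_c$, and $v$ is an $L$-obstruction, contrary to our assumption.

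*Step 2. A continuous choice of parameters.*

Put $P=Q_L^n$. Its non-empty faces are the products $F=F_1\times\dots\times F_n$ of non-empty faces of $Q_L$. By Step 1, we can choose for each $F$ an element $u^F\in U$ with

$$\operatorname{argmax}u^F_c=L^{-1}(F_c)\qquad\text{whenever }F_c\ne Q_L .$$

After scaling, the maximum in each of these rows exceeds all non-maximal entries by at least $1$. Let $u:P\to U$ be the continuous map that sends the barycentre of each face $F$ to $u^F$ and is affine on the simplices of the barycentric subdivision.

A facet of $P$ has the form $\Phi=\{x\in P:x_c\in G\}$, where $G$ is a facet of $Q_L$. Any $x\in\Phi$ is a convex combination of the barycentres of a chain of non-empty faces $F^0\subset\dots\subset F^k\subseteq\Phi$. Choose $a_0\in L^{-1}(F^0_c)$. This action maximises every $u^{F^i}_c$, and no action outside $L^{-1}(G)$ maximises any of them. Hence $u(x)_c(a)\le u(x)_c(a_0)-1$ for $a\notin L^{-1}(G)$. For $t>0$ it follows that

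$$\pi_{t u(x)}(c;a)\le e^{2\|h\|_\infty-t}\qquad\text{for all }x\in\Phi,\ a\notin L^{-1}(G).\tag{7}$$

*Step 3. Surjectivity.*

Let $y$ be an interior point of $P$, and define $\Psi_t:P\to P$ by $\Psi_t(x)=L\pi_{tu(x)}$. For each facet $\Phi$, let $\lambda_\Phi$ be the affine function that vanishes on $\Phi$ and equals $1$ at $y$. By (7), $\lambda_\Phi\circ\Psi_t\to0$ uniformly on $\Phi$ as $t\to\infty$. Fix $t$ so large that $\lambda_\Phi\circ\Psi_t<1$ on $\Phi$ for all facets $\Phi$.

For every $x\in\partial P$, the segment from $x$ to $\Psi_t(x)$ then avoids $y$. Thus $\Psi_t$ has the same Brouwer degree at $y$ as the identity, namely one, and $y\in\Psi_t(P)$. The compact set $L(\overline{\mathcal M(h,U)})$ therefore contains the interior of $P$, and so it equals $P$. $\square$

*Proof.* **(Proposition 6)** Suppose that $v$ is an $L$-obstruction for some generic $L$. Since its rows are balanced and it is orthogonal to all arrays (3),

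$$\langle v_c,f^k\rangle=0\quad(0\le k\le2r-1,\ c\in\mathscr C),\qquad\sum_c\langle v_c,f^{2r}\rangle=0 .$$

If $v_c\ne0$, then $1\le|\operatorname{pos}(v_c)|\le r$. There is thus a monic non-negative polynomial $p_c$ of degree $2r$ whose zero set is $f(\operatorname{pos}(v_c))$: take a product of $r$ squared linear factors, with repetitions if necessary. Applying (F1) to $-p_c\circ f$ gives

$$\langle v_c,f^{2r}\rangle=\langle v_c,p_c\circ f\rangle<0 .$$

Summing over $c$ yields a contradiction. Proposition 5 and Lemma 3 complete the proof. $\square$

*Proof.* **(Proposition 7)** For (a), take a set $B$ of $r+1$ actions and a generic $L$ such that $Q_L$ is the simplex with vertex set $L(B)$. The arrays whose rows are balanced and supported in $B$ form a space of dimension $rn$. If $\dim U<rn$, this space contains a non-zero $v\in U^\perp$. Each $\operatorname{pos}(v_c)$ is a proper subset of $B$, so $v$ is an $L$-obstruction. This contradicts Lemma 3 and Proposition 5.

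For (b) and (c), let $A_1,\dots,A_n\subseteq\mathscr A$ have $2\ell+1$ elements each, and suppose that $\dim U\le(2\ell-1)n$. Let $E$ be the space of all $v\in U^\perp$ such that each $v_c$ is balanced and supported in $A_c$. Then

$$\dim E\ge2\ell n-\dim U\ge n .$$

Let $\mu_c(v)$ be the median of the numbers $v_c(a)$, $a\in A_c$. This is a continuous odd function of $v$. By the Borsuk–Ulam theorem, the map $(\mu_c-\mu_n)_{c<n}$, with values in $\mathbb R^{n-1}$, has a zero $v$ on the unit sphere of $E$. All medians of this $v$ are equal. Replacing $v$ by $-v$ if necessary, we may assume that they are non-positive. Then

$$\operatorname{pos}(v_c)\subseteq A_c,\qquad|\operatorname{pos}(v_c)|\le\ell\qquad\text{for all }c .$$

Together with (F2), this proves (c).

For (b), take $\ell=r$ and choose the $A_c$ pairwise disjoint. Enlarge $\operatorname{pos}(v_c)$ to a set $S_c\subseteq A_c$ with exactly $r$ elements. As $r\ge2$, there are distinct unit vectors $e_1,\dots,e_n\in\mathbb R^r$. Map $S_c$ to $r$ affinely independent points of the hyperplane $\langle e_c,\cdot\rangle=1$, so close to $e_c$ that they satisfy $\langle e_{c'},\cdot\rangle<1$ for all $c'\neq c$. Map all remaining actions to the origin.

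The image of each $S_c$ now spans a hyperplane with all other points strictly on one side. This property survives a small perturbation to a generic configuration $L$. Hence every $S_c$ belongs to $\mathcal K_L$, and $v$ is an $L$-obstruction. This again contradicts Lemma 3 and Proposition 5. $\square$

*Proof.* **(Proposition 8)** All norms in this proof are Euclidean. For generic $L_k$, consider the balanced vectors $z\in\mathbb R^{\mathscr A}$ with $\operatorname{pos}(z)\in\mathcal K_{L_k}$. They form a finite union of closed cones, because $\mathcal K_{L_k}$ is closed under taking subsets. If such a $z$ is non-zero, there is a $\xi\in\mathbb R^r$ for which $\langle\xi,L_k(\cdot)\rangle$ is maximal exactly on $\operatorname{pos}(z)$. By (F1), $L_kz\ne0$. Compactness gives a constant $\gamma>0$, common to all generic $L_k$, such that

$$\|L_kz\|\ge\gamma\|z\|\qquad\text{for all balanced }z\text{ with }\operatorname{pos}(z)\in\mathcal K_{L_k}.\tag{8}$$

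Let $\Lambda>0$ bound the operator norms of all the $L_j$, and put $\varepsilon_0=\gamma/(2\Lambda+\gamma)$.

Let $0<\varepsilon<\varepsilon_0$, let $L$ and $L_k$ be generic of the same type, and suppose that $v$ is an $L$-obstruction. Set $v_c=0$ for integers $c\notin\mathscr C$. The coefficient of each $\theta_i$ in $\langle v,u\rangle$ must vanish, so

$$\sum_{j=0}^{T-1}\varepsilon^{j^2}L_jv_{i-j}=0,\qquad i=1,\dots,n+T-1.\tag{9}$$

Choose $c\in\mathscr C$ that maximises $\varepsilon^{-2kc}\|v_c\|$. Then $v_c\ne0$, and

$$\|v_{c+k-j}\|\le\varepsilon^{2k(k-j)}\|v_c\|\qquad\text{for all }j .$$

We apply (9) with $i=c+k$ and isolate the term $j=k$. By (8) and the identity $j^2+2k(k-j)=k^2+(j-k)^2$,

$$\gamma\,\varepsilon^{k^2}\|v_c\|\le\Lambda\sum_{j\ne k}\varepsilon^{j^2}\|v_{c+k-j}\|\le\Lambda\,\varepsilon^{k^2}\|v_c\|\sum_{j\ne k}\varepsilon^{(j-k)^2}.$$

Thus $\gamma\le2\Lambda\varepsilon/(1-\varepsilon)$, which contradicts $\varepsilon<\varepsilon_0$. By Proposition 5, the model covers $L$. $\square$

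*Proof.* **(Proposition 10)** We use the standard random construction of a perfect hash family, see [3]. A uniformly random map $\mathscr A\to\{1,\dots,m\}$ is injective on a given $m$-set with probability $m!/m^m\ge e^{-m}$. Since

$$\binom qm(1-e^{-m})^H<q^m\exp(-He^{-m})\le1,$$

there are maps $g_1,\dots,g_H$ such that every $m$-set is mapped bijectively by at least one of them.

Choose a generic representative of each of the $T(m,r)$ types on $\{1,\dots,m\}$, and compose each representative with each $g_i$. Use the resulting $H\,T(m,r)$ configurations in (4). For every $m$-set $B$, their restrictions to $B$ include a generic representative of every type on $B$.

Let $\mathcal M_B$ be the convolutional model on the action set $B$ defined by these restrictions. Proposition 8 and the second assertion of Lemma 3 apply with $B$ in place of $\mathscr A$, because $m\ge r+1$. Hence $\mathcal M_B$ covers every configuration on $B$ if $\varepsilon$ is small. We choose one $\varepsilon$ that works for all of the finitely many sets $B$.

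Finally, fix an injective $f:\mathscr A\to\mathbb R$, and add to (4) the features $f,\dots,f^{2m}$, with $2m$ coefficients shared by all controller states. This defines $\mathcal M$. Up to an irrelevant constant, we can now add the function

$$-t\prod_{b\in B}\big(f-f(b)\big)^2$$

to all rows. As $t\to\infty$, the resulting policy converges to the policy of $\mathcal M_B$ with the same parameters $\theta_i$, extended by zero outside $B$. Thus $\overline{\mathcal M}\supseteq\overline{\mathcal M_B}$, which proves the claim. $\square$

*Proof.* **(Theorem 11)** For the upper bound, put

$$m=\min\big\{q,\ \lfloor(1+2/\delta)^r\rfloor\big\},$$

so that $r+1\le m\le q$. Take the model of Proposition 10. Since $m$ is bounded in terms of $d$ and $\delta$, and $q\ge2$, it has at most $rn+\kappa(d,\delta)\ln q$ parameters.

Let $d_\alpha\le d$. The points $\alpha(\cdot,a;\cdot)\in\mathbb R^{\mathscr W\times\mathscr W}$ span a linear space of dimension $d_\alpha$ and lie in a hyperplane that misses the origin. Their affine hull therefore has dimension at most $r$. In the norm $\max_w\frac12\sum_{w'}|x(w,w')|$, their mutual distances are at most $1$.

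Choose a maximal set of actions whose points have mutual distances greater than $\delta$. Within the affine hull, the balls of radius $\delta/2$ around these points are disjoint and lie in a ball of radius $1+\delta/2$. Comparing volumes shows that there are at most $(1+2/\delta)^r$ of them. So the chosen actions lie in an $m$-set $B$, and by maximality every action is within distance $\delta$ of an action in $B$.

Given $\pi$, move the probability of each action to such an action in $B$. This changes $\mathbb P^\pi$ by at most $\delta$ in the sense of (5). By Proposition 10, applied to a configuration corresponding to $\alpha$, the resulting kernel is attained by a policy in $\overline{\mathcal M}$.

For the lower bound, choose a set $B$ of $d$ actions and distinct world states $w_b$, $b\in B$. Let $\alpha(w,b;\cdot)$ be the point mass at $w_b$ for $b\in B$, and let $\alpha(w,a;\cdot)$ be uniform on $\{w_b:b\in B\}$ for $a\notin B$. Then $d_\alpha=d$.

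Suppose that $\mathcal M(h,U)$ is a $\delta$-approximator with $\dim U<rn$. As in the proof of Proposition 7(a), there is a non-zero $v\in U^\perp$ whose rows are balanced and supported in $B$. We choose its sign so that $\langle v,h\rangle\le0$. Let $\pi$ be a policy such that $\pi(c;\cdot)$ is uniform on $\operatorname{pos}(v_c)$ whenever $v_c\ne0$, and fix $\delta'$ with $\delta<\delta'<1/(3r)$. Some $\pi_u$ in the model itself approximates $\pi$ with error at most $\delta'$. Writing $\rho_c=\frac1d\sum_{a\notin B}\pi_u(c;a)$, we get

$$\big|\pi_u(c;b)+\rho_c-\pi(c;b)\big|\le\delta'\qquad\text{for all }b\in B .$$

Consider a row with $v_c\ne0$. Its negative entries $b$ give $\pi_u(c;b)\le\delta'$ and $\rho_c\le\delta'$. Its positive entries $b$, of which there are at most $r$, then give $\pi_u(c;b)\ge1/r-2\delta'>\delta'$. Since the row is balanced,

$$\sum_bv_c(b)\ln\pi_u(c;b)=\sum_bv_c(b)\ln\frac{\pi_u(c;b)}{\delta'}>0 .$$

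Summing over $c$ and using (6), we obtain $\langle v,h\rangle>0$, a contradiction. $\square$

*Proof.* **(Proposition 12)** Kahle [5, Lemma 9] proved that a non-zero function on $\{-1,+1\}^N$ that is orthogonal to all polynomials of degree at most $k$ has at least $2^k$ positive entries. A non-zero row of an obstruction would be such a function with at most $d-1$ positive entries. So there is no obstruction if $2^k\ge d$.

If $2^k<d$, then $k<N$, because $d\le2^N$. Let $v_1(a)=a_1\cdots a_{k+1}$ on the subcube where all remaining coordinates equal $1$, and let $v_1(a)=0$ elsewhere. Set all other rows to zero. The row $v_1$ is orthogonal to all polynomials of degree at most $k$, and it has $2^k\le r$ positive entries. Choose a generic $L$ such that $Q_L$ is a simplex whose vertices include the images of these actions. Then $v$ is an $L$-obstruction. In both cases, the claim follows from Proposition 5 and Lemma 3. $\square$
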